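# Small Networks for Structured Sparsity: Size versus Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $\ell_\infty$-norms over overlapping groups of $p$ variables is encoded by a flow network, whose number of arcs governs the cost of the proximal operator. We ask how small this network can be made if the norm need only be preserved up to a large factor, called the distortion. We characterize both ends of the trade-off. First, any distortion $p^{o(1)}$ requires $p^{2-o(1)}$ arcs, and the same number of bits in any other representation. Second, the best distortion attainable at nearly linear size is $p^{\kappa+o(1)}$, where $\kappa$ is the optimal constant in an information inequality for three random variables. We prove $1/4\le\kappa\le 7/22$. This distortion is attained by bipartite networks in which each variable discards its $O(\log^2p)$ largest incoming flows. The lower bounds extend to sketches of coverage functions and hypergraph cuts.

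## 1 Introduction

Sums of norms over overlapping groups are a standard way of imposing structure on the support of a linear model [2, 3]. For $\ell_\infty$-norms, Mairal, Jenatton, Obozinski and Bach [1] compute the proximal operator and the dual norm with flows in a graph that has one arc per group–variable incidence. They also observe that nested groups give *equivalent* graphs with fewer arcs, on which their algorithms run faster. Since a regularizer is a modeling choice, exact equivalence is more than one needs. How many arcs can be saved by accepting a norm within a factor $\alpha$ of the original one?

Experience with graphs suggests large savings. Cuts are preserved by nearly linearly many edges [4], and distances are preserved within a factor $2k-1$ by $O(p^{1+1/k})$ edges [5].

For groups, much is known when $\alpha$ is close to one. Sampling reduces their number to a polynomial [6], and even to $O(p\log p)$ [7], which leaves $O(p^2\log p)$ arcs. Superlinear lower bounds were derived from Ruzsa–Szemerédi graphs in [8]. Quadratic size is necessary for accurate sketches of itemset frequencies [9] and of coverage functions [10]. Replacing large hyperedges by small ones is studied in [11]. At the other extreme, $p$ numbers give distortion $O(\sqrt p\log p)$ for every monotone submodular function [12]. For group norms, we know of no earlier superlinear lower bound at polynomial distortion, and of no nearly linear representation with distortion polynomially below $\sqrt p$.

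Our contributions are as follows.

- For every $\varepsilon>0$ there is $\delta>0$ such that distortion $p^\delta$ requires $p^{2-\varepsilon}$ arcs or bits (Proposition 1). There is thus no analogue of spanners.
- We identify the exponent $\kappa$ at which nearly linear size becomes possible. Distortion $p^a$ with $a<\kappa$ requires size $p^{1+\varepsilon}$ for some $\varepsilon>0$ (Proposition 2). Distortion $O(p^\kappa\log p)$ is achieved by a *trimmed* graph with $O(p\log^5p)$ arcs (Proposition 3).
- In between, and up to logarithmic factors, distortion $\alpha$ is achieved with $p+p^2/\alpha^{22/7}$ arcs by trimmed graphs. It is achieved with $p+p^2/\alpha^2$ arcs by graphs to which the algorithms of [1] apply unchanged (Proposition 4).

## 2 Structured Sparse Models and Their Approximation

Let $\mathcal G$ be a finite family of groups covering $[p]=\{1,\dots,p\}$, with repetitions allowed and with weights $\eta_g>0$. We study the norm
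$$\Omega(\mathbf w)=\sum_{g\in\mathcal G}\eta_g\|\mathbf w_g\|_\infty .$$
Write $\eta(M)=\sum_{g\in M}\eta_g$, $N_j=\{g:j\in g\}$ and $m_j=\eta(N_j)$. For any sets $(P_j)$ indexed by variables, put $P(S)=\bigcup_{j\in S}P_j$. The function $F(S)=\eta(N(S))=\Omega(\mathbf 1_S)$ is a *coverage function*. It determines $\Omega$ through the Lovász extension (see [13]):
$$\Omega(\mathbf w)=\int_0^\infty F(\{j:|\mathbf w_j|\ge u\})\,du. \tag{1}$$

A function $\Psi$ approximates $\Omega$ with *distortion* $\alpha$ if $\Psi\le\Omega\le\alpha\Psi$. We call $\Omega$ *admissible* if its weights are integers with sum at most $2^p$. This includes every set of distinct groups with unit weights.

Let $\mathrm{bits}(p,\alpha)$ be the logarithm of the smallest number of functions needed to approximate all admissible norms with distortion $\alpha$. It is the size of the best data structure, with no limit on running time. Logarithms are in base 2, and $p$ is assumed large throughout.

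### 2.1 Graph Model

We consider directed graphs $G=(V,E,s,t)$ with arbitrary capacities. No arc enters the source $s$ or leaves the sink $t$. Each variable $j$ is a vertex whose only outgoing arc is $(j,t)$, of infinite capacity, and no other arc enters $t$.

For an integer $K\ge0$, let $\mathrm{trim}_K$ be the sum of all but the $K$ largest entries of a non-negative vector. As a minimum of partial sums, it is concave, monotone and positively homogeneous. With $\boldsymbol\xi_j$ the vector of flows entering $j$, define
$$\Psi_{G,K}(\mathbf w)=\sup_{\text{flows }\boldsymbol\xi}\ \sum_{j=1}^p|\mathbf w_j|\,\mathrm{trim}_K(\boldsymbol\xi_j).$$
We call $(G,K)$ a *trimmed graph*. The case $K=0$ is that of ordinary flows.

The *canonical graph* of [1] has an arc $(s,g)$ of capacity $\eta_g$ for each group, and an arc $(g,j)$ of infinite capacity for each $j\in g$. For this graph, and for the equivalent graphs of [1], we have $\Psi_{G,0}=\Omega$. The next lemma, proved in Appendix A, transfers lower bounds from bits to arcs.

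**Lemma 1 (Graphs are short descriptions).** *Let $\alpha\le p$. If every admissible norm is approximated with distortion $\alpha$ by a trimmed graph with at most $m$ arcs, then $\mathrm{bits}(p,4\alpha)=O(m\log m)$.*

## 3 An Information-Theoretic Formulation

Let $(X,Y,Z)$ be random variables with finitely many values. Let $Y'$ be drawn from the law of $Y$ given $X$, conditionally independently of $(Y,Z)$. Define
$$\Delta(X,Y,Z)=I(Y';Z)-I(Y;Z),\qquad \kappa=\sup_{H(X)>0}\frac{\Delta(X,Y,Z)}{H(X)} .$$

One should read $Z$ as a set of variables, $X$ as one of its members, and $Y$ as a group containing $X$. Since $\Delta=H(Y|Z)-H(Y'|Z)$, a large $\Delta$ means that the set meets many groups, while the *typical* groups $Y'$ of its members are few. A sparse representation sees only typical groups, and misses the others.

The laws sharing the marginals of $(X,Y)$ and $(X,Z)$ also underlie the information decomposition of [14]. The proof of the next lemma, in Appendix B, uses conditionally independent copies as in [15].

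**Lemma 2 (Bounds on the exponent).** *Every triple satisfies*
$$\Delta(X,Y,Z)\le\tfrac7{22}\big(H(X)-I(Y;Z|X)\big).$$
*Moreover, $1/4\le\kappa\le7/22$.*

### 3.1 Lower Bounds

For $a,b>0$, call $(X,Y,Z)$ *$(a,b)$-rigid* if every triple $(X,\tilde Y,Z)$ with the same laws of $(X,Y)$ and of $(X,Z)$ satisfies
$$I(\tilde Y;Z)\ge I(Y;Z)+a\qquad\text{or}\qquad I(\tilde Y;Z|X)\ge b .$$
This constrains couplings by their information, in the spirit of [16].

**Lemma 3 (Rigid triples give incompressible norms).** *Let $(X,Y,Z)$ be $(a,b)$-rigid with rational probabilities, and let $h=H(X)$. For $0<\gamma<a/h$ and all large $p$,*
$$\mathrm{bits}\big(p,p^{a/h-\gamma}\big)\ge p^{1+b/h-\gamma}.$$
*This holds even if only the values $\Omega(\mathbf 1_S)$ have to be approximated.*

The proof stores bits in configurations resembling induced matchings, an idea from [8]. Here we also force the rest of each neighborhood into a polynomially smaller set, and this produces polynomial distortion.

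**Proposition 1 (Small distortion requires nearly quadratic size).** *For every $\varepsilon\in(0,1)$ there is $\delta=2^{-O(1/\varepsilon)}$ such that $\mathrm{bits}(p,p^\delta)\ge p^{2-\varepsilon}$ for all large $p$. Furthermore, some admissible norm requires $p^{2-\varepsilon}$ arcs in every graph, trimmed or not, of distortion $p^\delta$.*

The triple behind this result is $X=Y+Z$. Its rigidity comes from the convexity phenomenon used by Behrend [17] and by Alon, Moitra and Sudakov [18].

**Proposition 2 (Distortion below $p^\kappa$ requires superlinear size).** *For every $a\in[0,\kappa)$ there is $\varepsilon>0$ such that, for all large $p$, distortion $p^a$ requires $p^{1+\varepsilon}$ bits and $p^{1+\varepsilon}$ arcs in the same sense.*

These three statements are proved in Appendix C.

### 3.2 Construction of a Trimmed Graph

Fix a size parameter $d\in[\log p,p]$ and set
$$\alpha=16\min\{p^\kappa,(p/d)^{7/22}\}.$$
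Note that $\alpha\le p$. We first choose which groups count as typical for each variable.

**Lemma 4 (Choice of typical groups).** *There are probability distributions $\nu_j$ on $N_j$ such that, for all $S\subseteq[p]$ and $M\subseteq\mathcal G$,*
$$\nu_j(\mathcal G\setminus M)<1/d\ \text{ for all }j\in S\quad\Longrightarrow\quad F(S)\le\alpha\,\eta(M).$$

The proof is a fixed-point argument. If every choice of $\nu$ failed, one choice would coincide with the distribution of the groups that it misses. This would give a triple with too large a value of $\Delta$.

We then sample groups, with coordination between variables as in [19]. Given sets $P_j\subseteq\mathcal G$ for $j\in J$, and $\tau>0$, the procedure $\mathtt{sample}((P_j)_{j\in J},\tau)$ draws an independent Poisson$(\eta_g/\tau)$ number of copies of each $g\in P(J)$. Each copy becomes a new group $\{j\in J:g\in P_j\}$ of weight $\tau$. Let $C_j$ be the set of new groups containing $j$, and put $k=\lceil3\ln p\rceil$.

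**Lemma 5 (Sampling).** *With probability at least $1-4/p^2$, every $S\subseteq J$ satisfies*
$$\frac{\eta(P(S))}{2\tau}-k|S|\ \le\ |C(S)|\ \le\ \frac{2\eta(P(S))}{\tau}+k|S|. \tag{2}$$
*In that event, the following also hold for every $S\subseteq J$.*

*(i) There is a set $B$ of new groups with $\tau|B|\le4\eta(P(S))$ and $|C_j\setminus B|\le2k$ for all $j\in S$.*

*(ii) If $r\ge k$ and $|C_j\setminus B|\le r$ for all $j\in S$, then there is $M\subseteq\mathcal G$ with $\eta(M)\le4\tau|B|$ and $\eta(P_j\setminus M)\le8r\tau$ for all $j\in S$.*

Parts (i) and (ii) follow from a greedy fingerprint argument in the style of Kleitman and Winston [20].

> **Algorithm 1: Construction of a trimmed graph.**
>
> 1. Set $L=\lfloor5\log p\rfloor+1$, $K=2kL$ and $D=64KLd$. Take $(\nu_j)$ from Lemma 4.
> 2. For $\ell\in\mathbb Z$, let $J_\ell=\{j:p^{-3}m_j\le2^\ell\le p^2m_j\}$ and $P_j^\ell=\{g\in N_j:\nu_j(g)\ge2^{-\ell}\eta_g\}$.
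> 3. For each $\ell$ with $J_\ell\neq\emptyset$, take an outcome of $\mathtt{sample}((P^\ell_j)_{j\in J_\ell},2^\ell/D)$ satisfying (2).
> 4. **Return** $K$ and the canonical graph $G$ of all new groups, without merging copies.

Informally, a large set $S$ can meet far too many sampled groups by collecting a few from each of its variables. Trimming removes this overestimate, and Lemma 4 bounds the underestimate that remains.

**Proposition 3 (Guarantee of Algorithm 1).** *For arbitrary positive weights, $G$ has $O(pd\log^4p)$ arcs. After scaling the capacities, $\Psi_{G,K}$ approximates $\Omega$ with distortion*
$$O\big(\min\{p^\kappa,(p/d)^{7/22}\}\log p\big).$$

With $d=\log p$, we obtain $O(p\log^5p)$ arcs and distortion $O(p^\kappa\log p)$. By Proposition 2, no representation of size $p^{1+o(1)}$ has a better exponent.

### 3.3 Construction of a Canonical Graph

Trimming can be avoided at the price of a larger distortion. Groups shared by many variables have small total weight, and can be replaced by a single group. For the other groups, the additive error in (2) can be absorbed by singletons.

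> **Algorithm 2: Construction of a canonical graph,** for $d\in[1,p]$.
>
> Set $R=\sqrt{pd}$ and $P_j=N_j$, and mark all variables active. For $\ell$ decreasing from $\lceil\log\max_jm_j\rceil$, until no variable is active:
>
> 1. Deactivate each active $j$ with $\eta(P_j)\le m_j/p$, and create the group $\{j\}$ with weight $m_j/p$.
> 2. Let $V_\ell$ be the set of active $j$ with $\eta(P_j)>2^{\ell-1}$. If it is non-empty, create the group $V_\ell$ with weight $p2^\ell/R$. Let $H_\ell$ be the set of groups lying in $P_j$ for at least $R$ indices $j\in V_\ell$. Remove $H_\ell$ from $P_j$ for all $j\in V_\ell$.
> 3. Let $V'_\ell=\{j\in V_\ell:\eta(P_j)>2^{\ell-1}\}$ and $\tau=2^\ell/(kd)$. Run $\mathtt{sample}((P_j)_{j\in V'_\ell},\tau)$. Deactivate each $j\in V'_\ell$, and create the group $\{j\}$ with weight $k\tau$.

**Proposition 4 (Guarantee of Algorithm 2).** *With probability at least $1-4/p$, the canonical graph of the created groups has $O(pd\log p)$ arcs and, after scaling, distortion $O(\sqrt{p/d}\,\log p)$.*

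Algorithm 2 runs in randomized polynomial time, whereas Algorithm 1 only establishes existence. Both are analyzed in Appendix D.

## 4 Applications

### 4.1 Proximal Operators and Dual Norms

A norm is determined by its dual norm. It is also determined by its proximal operator, which vanishes exactly on the dual unit ball. Propositions 1 and 2 therefore bound the memory of any method that preprocesses the groups and then evaluates either object for an approximating norm.

In the other direction, the output of Algorithm 2 can be given directly to the algorithms of [1]. For Algorithm 1, the identity
$$\mathrm{trim}_K(\boldsymbol\xi_j)=\max_{c\ge0}\Big[\sum_{g\ni j}\min(\boldsymbol\xi_j^g,c)-Kc\Big]$$
describes the dual ball by a linear system with $O(|E|)$ non-zero coefficients. The proximal problem is then a convex quadratic program of that size, although it is no longer an ordinary flow problem.

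### 4.2 Coverage Functions and Hypergraph Cuts

Our lower bounds test only indicator vectors, so both ends of the trade-off hold as stated for coverage functions.

The hard instances of Proposition 1 have at most $p$ groups, all of unit weight. Adding a private vertex to each group gives a simple unweighted hypergraph on at most $2p$ vertices, in which the cut of $S\subseteq[p]$ has value $F(S)$. Hence, for every $\varepsilon>0$ there is $\delta>0$ such that approximating all cuts of an $n$-vertex hypergraph within a factor $n^\delta$ requires $n^{2-\varepsilon}$ bits. For comparison, [8] obtains $n^{1+c/\log\log n}$ bits, with $c>0$ a constant, for a fixed factor close to one.

## 5 Conclusion

In the worst case, subpolynomial distortion brings no polynomial saving over the $O(p^2\log p)$ arcs that already give high accuracy. Nearly linear size becomes possible exactly at distortion $p^{\kappa+o(1)}$.

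Three questions remain open. We have not determined the numerical value of $\kappa$ in $[1/4,7/22]$. We do not know how to compute the distributions of Lemma 4 efficiently. Finally, for untrimmed graphs of nearly linear size, we only locate the optimal exponent in $[\kappa,1/2]$.

## Appendix A. Description of Graphs

**Proof of Lemma 1.** Let $\Psi=\Psi_{G,K}$ approximate an admissible norm. Then $\Psi(\mathbf 1_{\{j\}})\le2^p$ and $\Psi(\mathbf w)\ge\|\mathbf w\|_\infty/p$. Also $p\le m$ and $K\le m$.

Decompose a flow into paths and discard the cycles. At each variable, lower the $K$ largest incoming flows to the value of the $(K+1)$-st. The trimmed sums are unchanged, and every arc entering a variable now carries at most $2^p$. We may therefore cap all capacities at $m2^p$ without changing $\Psi$.

Deleting the arcs of capacity below $1/(2mp)$ removes at most $1/(2p)$ units of flow. It thus lowers $\Psi(\mathbf w)$ by at most $\|\mathbf w\|_\infty/(2p)\le\Psi(\mathbf w)/2$. Rounding the remaining capacities down to powers of two loses at most another factor 2. Each capacity now has $O(p+\log m)$ possible values, so the graph and $K$ are described by $O(m\log m)$ bits. ∎

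## Appendix B. Bounds on the Exponent

**Proof of Lemma 2.** For the lower bound, let $Y,Z$ be independent and uniform on $[m]$, and let $X$ be the unordered pair $\{Y,Z\}$. Then $H(X)\le2\log m$, and $Y'=Z$ with probability at least $1/2$. Fano's inequality gives $H(Y'|Z)\le1+\frac12\log m$, so $\Delta\ge\frac12\log m-1$. Letting $m\to\infty$ yields $\kappa\ge1/4$.

For the upper bound we use the identity
$$I(W;Y)+I(W;Z)-I(Y;Z)=I(W;Y,Z)-I(Y;Z|W). \tag{3}$$
With $W=X$, it shows that
$$c:=I(X;Y)+I(X;Z)-I(Y;Z)\le H(X)-I(Y;Z|X).$$

Given $X$, draw $Y_1,Y_2,\dots$ and $Z_1,Z_2,\dots$ from the conditional laws of $Y$ and $Z$, independently of each other and of $(Y,Z)$. Put $W=(Y_1,\dots,Y_i,Z_1,\dots,Z_j)$ and $h_{ij}=I(X;W)$. Conditional independence gives
$$h_{i+1,j}-h_{ij}=I(X;Y)-I(W;Y),\qquad h_{i,j+1}-h_{ij}=I(X;Z)-I(W;Z).$$
Thus $h$ is non-decreasing and concave in each index. By (3) and data processing, $I(W;Y)+I(W;Z)\le h_{ij}+I(Y;Z)$. Hence $h_{i+1,j}+h_{i,j+1}\ge h_{ij}+c$.

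The array $u_{ij}=c-(h_{ij}+h_{ji})/2$ is therefore symmetric, non-increasing and convex in each index. It satisfies
$$u_{i+1,j}+u_{i,j+1}\le u_{ij},\qquad u_{00}=c,\qquad u_{11}=\Delta .$$
These properties give
$$3u_{21}-2u_{20}\le u_{23}\le u_{03}=u_{30}\le u_{20}-u_{21},$$
so $4u_{21}\le3u_{20}$. They also give $u_{21}\ge2\Delta-u_{10}$, $u_{20}\le u_{10}-\Delta$ and $u_{10}\le c/2$. Combining these inequalities, $11\Delta\le7u_{10}\le7c/2$. ∎

## Appendix C. Analysis of the Lower Bounds

### C.1 From Rigid Triples to Norms

We use two standard facts on types, that is, empirical distributions of sequences of length $n$ [21, Chapter 2]. There are $n^{O(1)}$ joint types. The number of ways to complete a given sequence into a pair of a compatible joint type lies between $n^{-O(1)}2^{nH}$ and $2^{nH}$, where $H$ is the corresponding conditional entropy.

**Proof of Lemma 3.** Rigidity applied to $\tilde Y=Y'$ gives $a\le\Delta\le H(Y|Z)$. In particular $h>0$.

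*Step 1: type classes.* Let $n$ be the largest multiple of a common denominator of the probabilities such that $2^{nh}\le p$. Then $2^{nh}=\Theta(p)$. Let $\mathcal X,\mathcal Y,\mathcal Z$ be the sets of sequences whose types are the laws of $X,Y,Z$. We identify $\mathcal X$ with a subset of $[p]$.

Write $x\sim y$ if $(x,y)$ has the type of $(X,Y)$, and $x\sim z$ if $(x,z)$ has the type of $(X,Z)$. With $\hat I$ the empirical mutual information, define for $z\in\mathcal Z$
$$S_z=\{x:x\sim z\},\qquad T_z=\{(x,y):(x,y,z)\text{ has the type of }(X,Y,Z)\},$$
$$U_z=\{y:(x,y)\in T_z\text{ for some }x\},\qquad M_z=\{y\in\mathcal Y:\hat I(y;z)\ge I(Y;Z)+a\}.$$
The size $\sigma=|S_z|$ does not depend on $z$. The coordinate permutations fixing $z$ act transitively on $S_z$ and on $U_z$, so $T_z$ is a biregular bipartite graph between these sets. Moreover $U_z\cap M_z=\emptyset$, and
$$|U_z|\ge n^{-O(1)}2^{nH(Y|Z)},\qquad |M_z|+1\le n^{O(1)}2^{n(H(Y|Z)-a)}. \tag{4}$$

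For $x\sim y$, let $\Lambda$ be the number of $z$ with $x\sim z$ and $y\notin M_z$. By symmetry it does not depend on $(x,y)$. It is at least one, because $(x,y)$ lies in some $T_z$. For each such $z$, rigidity applied to the type of $(x,y,z)$ gives $\hat I(y;z|x)\ge b$. Hence
$$\Lambda\le n^{O(1)}2^{n(H(Z|X)-b)}.$$

*Step 2: selection of queries.* Form $Q\subseteq\mathcal Z$ by keeping each $z$ independently with probability $1/(8\Lambda)$. For $z\in Q$, call $(x,y)\in T_z$ *clean for $z$* if $y\in M_{z'}$ for every $z'\in Q\setminus\{z\}$ with $x\sim z'$. Given $z\in Q$, this fails with probability at most $1/8$.

For $z\in Q$ and $x\in S_z$, call $(x,z)$ *good* if at least half of the pairs $(x,y)\in T_z$ are clean for $z$. By Markov's inequality, this has conditional probability at least $3/4$. The set $\mathcal R$ of good pairs thus satisfies
$$\mathbb E\big[|\mathcal R|-\sigma|Q|/2\big]\ge\sigma|\mathcal Z|/(32\Lambda).$$
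Since $\sigma|\mathcal Z|\ge n^{-O(1)}2^{nH(X,Z)}$, we can fix $Q$ such that
$$|\mathcal R|\ge\sigma|Q|/2\qquad\text{and}\qquad|\mathcal R|\ge n^{-O(1)}2^{n(h+b)}. \tag{5}$$

*Step 3: encoding.* To $A\subseteq\mathcal R$ we associate the group $[p]$ and, for each $y\in\mathcal Y$, the group
$$g_y^A=\{x:\text{ for some }z,\ (x,z)\in A\text{ and }(x,y)\in T_z\text{ is clean for }z\}.$$
All weights are one, and empty groups are dropped. Since $|\mathcal Y|=p^{O(1)}$, the norm is admissible. Let $F_A$ be its coverage function.

By the Gilbert–Varshamov bound, there are $2^{c_0|\mathcal R|}$ subsets of $\mathcal R$ whose pairwise symmetric differences have size at least $|\mathcal R|/4$, where $c_0>0$ is absolute. Take two of them, named so that $|A\setminus A'|\ge|\mathcal R|/8$. By (5), for some $z\in Q$ the set $S=\{x:(x,z)\in A\setminus A'\}$ has at least $\sigma/16$ elements.

The pairs $(x,y)$ with $x\in S$ that are clean for $z$ form at least a fraction $1/32$ of $T_z$. Biregularity gives $F_A(S)\ge|U_z|/32$.

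Conversely, suppose $x\in S\cap g_y^{A'}$. Then $(x,y)$ is clean for some $z'$ with $(x,z')\in A'$. Necessarily $z'\ne z$, and since $x\sim z$, cleanness gives $y\in M_z$. Hence $F_{A'}(S)\le|M_z|+1$.

By (4), $F_A(S)/F_{A'}(S)\ge n^{-O(1)}2^{na}>p^{a/h-\gamma}$. No function approximates both norms with this distortion. At least $c_0|\mathcal R|\ge p^{1+b/h-\gamma}$ bits are therefore needed. ∎

### C.2 Choice of the Triples

**Proof of Proposition 1.** Let $m=2^{\lceil8/\varepsilon\rceil}$, let $Y,Z$ be independent and uniform on $[m]$, and let $X=Y+Z$. Then $\log m<h\le\log m+1$ and $H(Y|X)=2\log m-h\ge\log m-1$. We show that this triple is $(m^{-6},\log m-3)$-rigid.

Let $(X,\tilde Y,Z)$ have the prescribed marginals, with $I(\tilde Y;Z)<m^{-6}$. By Pinsker's inequality, the law of $(\tilde Y,Z)$ is within total variation $m^{-3}$ of the product law. Hence $\mathrm{Cov}(\tilde Y,Z)\le\frac{m^2}2m^{-3}$. All the other first and second moments are those of $(X,Y,Z)$, so
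$$\Pr(\tilde Y\ne X-Z)\le\mathbb E(X-\tilde Y-Z)^2=2\,\mathrm{Cov}(\tilde Y,Z)\le1/m .$$
Fano's inequality gives $H(\tilde Y|X,Z)\le2$. Therefore $I(\tilde Y;Z|X)\ge\log m-3$, as claimed.

Here $b/h\ge1-\varepsilon/2$. Lemma 3 with $\gamma=\delta=m^{-6}/(2h)$ gives the bound on bits. The instances have at most $m^n+1\le p$ groups. For the bound on arcs, apply this result with $\varepsilon/2$, halve $\delta$, and use Lemma 1. ∎

**Proof of Proposition 2.** Choose a triple with $\Delta>aH(X)$. By continuity, we may take its probabilities rational. Fix $a_0$ with $aH(X)<a_0<\Delta$.

The laws of $(X,\tilde Y,Z)$ with the prescribed marginals and with $I(\tilde Y;Z)\le I(Y;Z)+a_0$ form a compact set. The only law with these marginals and $I(\tilde Y;Z|X)=0$ is that of $(X,Y',Z)$, which lies outside this set. So $I(\tilde Y;Z|X)$ has a minimum $b>0$ on the set, and the triple is $(a_0,b)$-rigid. Apply Lemma 3 with a small $\gamma$, and then Lemma 1. ∎

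## Appendix D. Analysis of the Constructions

### D.1 Choice of Typical Groups

**Proof of Lemma 4.** Call $z=(S,M)$ *bad* if $\emptyset\ne M\subseteq N(S)$ and $F(S)>\alpha\eta(M)$. Define the continuous function
$$\varphi_z(\nu)=\min_{j\in S}\big(1/d-\nu_j(\mathcal G\setminus M)\big)_+ .$$
Suppose the lemma fails. In any violation, $M$ may be replaced by $M\cap N(S)$, which is non-empty. So for every $\nu$, some bad $z$ has $\varphi_z(\nu)>0$.

We define a law $\mathbb P_\nu$ of $(X,Y,Z)$. Draw a bad pair $Z=(S,M)$ with probability proportional to $\varphi_Z(\nu)$. Draw $Y\in N(S)\setminus M$ with probability proportional to $\eta_Y$. Let $X$ be the smallest element of $Y\cap S$. The map
$$\nu_j\ \longmapsto\ \frac{\nu_j+\mathbb P_\nu(X=j,\,Y=\cdot\,)}{1+\mathbb P_\nu(X=j)},\qquad j\in[p],$$
sends a product of simplices continuously into itself. By Brouwer's theorem it has a fixed point. At that point, the law of $Y$ given $X=j$ is $\nu_j$ whenever $\mathbb P_\nu(X=j)>0$.

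Given $(X,Z)$, the group $Y$ lies in a set of $\nu_X$-mass less than $1/d$. Therefore
$$I(Y;Z|X)=\mathbb E\,\mathrm{KL}\big(\mathbb P_{Y|X,Z}\,\|\,\nu_X\big)\ge\log d .$$
Since $H(X)\le\log p$, Lemma 2 and the definition of $\kappa$ give $\Delta\le\log\alpha-4$.

We now bound $\Delta$ from below. For a law $q$ on groups, put $H_\eta(q)=\sum_gq_g\log(\eta_g/q_g)$. If $q$ is supported on $A$, then $H_\eta(q)\le\log\eta(A)$, with equality when $q$ is proportional to $\eta$ on $A$. As $Y$ and $Y'$ have the same law,
$$\Delta=\mathbb E\big[H_\eta(\mathbb P_{Y|Z})-H_\eta(\mathbb P_{Y'|Z})\big].$$
Fix $Z=(S,M)$. The first term equals $\log\eta(N(S)\setminus M)\ge\log F(S)-1$. The group $Y'$ lies in $N(S)$, and lies outside $M$ with some probability $\theta<1/d$. Conditioning on this event costs at most one bit, so
$$H_\eta(\mathbb P_{Y'|Z})\le1+(1-\theta)\log\eta(M)+\theta\log F(S)\le1+\log F(S)-(1-1/d)\log\alpha .$$
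Since $\log\alpha\le\log p\le d$, we obtain $\Delta\ge\log\alpha-3$, a contradiction. ∎

### D.2 Sampling

**Proof of Lemma 5.** The variable $|C(S)|$ is Poisson with mean $\mu=\eta(P(S))/\tau$. Markov's inequality applied to $e^{\pm|C(S)|}$ shows that each of the events $|C(S)|>2\mu+u$ and $|C(S)|<\mu/2-u$ has probability at most $e^{-u}$. So (2) fails for some $S$ with probability at most $2\sum_{i\ge1}p^ie^{-ki}\le4/p^2$.

(i) Start from $S_0=\emptyset$. While some $j\in S$ has $|C_j\setminus C(S_0)|>2k$, add it to $S_0$. At the end, $B=C(S_0)$ satisfies $|B|\ge2k|S_0|$. Then (2) for $S_0$ gives $|B|\le2\eta(P(S))/\tau+|B|/2$.

(ii) Start from $S_0=\emptyset$. While some $j\in S$ has $\eta(P_j\setminus P(S_0))>8r\tau$, add it to $S_0$. At the end, $M=P(S_0)$ satisfies $\eta(M)\ge8r\tau|S_0|$. Then (2) for $S_0$ gives
$$|B|\ge|C(S_0)|-r|S_0|\ge\frac{\eta(M)}{2\tau}-2r|S_0|\ge\frac{\eta(M)}{4\tau}.\qquad∎$$

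### D.3 The Trimmed Graph

**Proof of Proposition 3.** Write $\eta'$ for the weights of the new groups, and $\Psi=\Psi_{G,K}$. The sets $P_j^\ell$ increase with $\ell$ and satisfy $\eta(P_j^\ell)\le2^\ell$. Each variable lies in at most $L$ sets $J_\ell$, and by (2) in at most $2D+k$ new groups per level. The number of arcs is thus $O(pLD)=O(pd\log^4p)$.

*Upper bound on $\Psi$.* Fix $S$. Apply Lemma 5(i) to $S\cap J_\ell$ at each level, and let $B$ be the union of the resulting sets. Each $j\in S$ has at most $2kL=K$ groups outside $B$, so its trimmed inflow is at most its inflow from $B$. Hence
$$\Psi(\mathbf 1_S)\le\eta'(B)\le4\sum_\ell\eta\big(P^\ell(S\cap J_\ell)\big).$$
Each term of the sum is at most $\min\{F(S),p2^\ell\}$, and vanishes when $2^\ell>p^2F(S)$. The sum is therefore $O(\log p)F(S)$. Since $\Psi$ is sublinear and depends only on $|\mathbf w|$, Eq. (1) gives $\Psi\le O(\log p)\,\Omega$.

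*A covering estimate.* We claim that if each $j\in S$ has at most $2K$ new groups outside a set $B$, then
$$F(S)\le8\alpha\,\eta'(B). \tag{6}$$
At each level $\ell$, apply Lemma 5(ii) with $r=2K$ to $S\cap J_\ell$ and to the part of $B$ at that level. This gives sets $M_\ell$ with $\sum_\ell\eta(M_\ell)\le4\eta'(B)$. Let $\ell_j^-$ and $\ell_j^+$ be the smallest and largest $\ell$ with $j\in J_\ell$, and set
$$M=\bigcup_\ell M_\ell\ \cup\ \bigcup_{j\in S}P_j^{\ell_j^-}.$$
Since $2^{\ell_j^-}<2m_j/p^3$, we have $\eta(M)\le4\eta'(B)+2F(S)/p^2$.

Every $g\in N_j\setminus P_j^\ell$ has $\nu_j(g)<2^{-\ell}\eta_g$. Splitting $N_j$ along the sets $P_j^\ell$, we get for $j\in S$
$$\nu_j(\mathcal G\setminus M)\le2^{-\ell_j^+}m_j+\sum_{\ell_j^-<\ell\le\ell_j^+}2^{1-\ell}\,\eta(P_j^\ell\setminus M_\ell)\le\frac2{p^2}+\frac{32KL}D<\frac1d .$$
Lemma 4 yields $F(S)\le4\alpha\eta'(B)+2\alpha F(S)/p^2$. As $\alpha\le p$, this proves (6).

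*Lower bound on $\Psi$.* Fix $\mathbf w$, and dualize the constraints $\sum_j\boldsymbol\xi_j^g\le\eta'_g$ in the concave program defining $\Psi(\mathbf w)$. The zero flow satisfies them strictly, so strong duality holds. There are thus multipliers $\pi_g\ge0$ with
$$\Psi(\mathbf w)=\sum_g\eta'_g\pi_g+\sum_j\sup_{\boldsymbol\xi_j\ge0}\Big[|\mathbf w_j|\,\mathrm{trim}_K(\boldsymbol\xi_j)-\sum_{g\ni j}\pi_g\boldsymbol\xi_j^g\Big].$$
Each supremum is finite, and hence zero by homogeneity.

For $u>0$, let $B_u=\{g:\pi_g\ge u/2\}$. Suppose that $|\mathbf w_j|\ge u$ and that $r$ groups containing $j$ lie outside $B_u$. Taking for $\boldsymbol\xi_j$ their indicator vector gives $u(r-K)\le ru/2$, so $r\le2K$. By (1) and (6),
$$\Omega(\mathbf w)\le8\alpha\int_0^\infty\eta'(B_u)\,du=16\alpha\sum_g\eta'_g\pi_g=16\alpha\,\Psi(\mathbf w).\qquad∎$$

### D.4 The Canonical Graph

**Proof of Proposition 4.** At most $p$ sets $V'_\ell$ are non-empty, so all samples satisfy (2) with probability at least $1-4/p$. Assume this event.

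By induction, every active variable has $\eta(P_j)\le2^\ell$ when level $\ell$ starts. This ensures termination and gives $\eta(H_\ell)\le p2^\ell/R$. It also shows that $j\in V_\ell$ implies $m_j/p<2^\ell<2m_j$. Each variable therefore lies in $O(\log p)$ groups $V_\ell$, one singleton, and at most $2kd+k$ sampled groups. This proves the bound on arcs.

Let $F'$ be the new coverage function. Fix $S$, and put $S_\ell=S\cap V'_\ell$ and $e_\ell=\eta(P(S_\ell))$, using the final sets $P_j$. Every group of $N(S)$ lies either in some $H_\ell$ with $V_\ell\cap S\ne\emptyset$, or in the final $P_j$ of some $j\in S$. The groups created in Steps 1 and 2 weigh at least as much as the sets they replace. By (2), Step 3 contributes at least $e_\ell/2$ to $F'(S)$. Hence $F(S)\le2F'(S)$.

Conversely, Step 1 contributes at most $\sum_{j\in S}m_j/p\le F(S)$. Step 2 contributes only at levels with $2^\ell<2F(S)$, for a total of at most $4(p/R)F(S)$.

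In Step 3, each original group lies in fewer than $R$ of the sets $P_j$ with $j\in V'_\ell$, so $e_\ell\ge|S_\ell|2^{\ell-1}/R$. By (2), the contribution of this step is at most
$$2e_\ell+2k\tau|S_\ell|\le(2+4R/d)\,e_\ell .$$
Now $e_\ell\le\min\{F(S),p2^\ell\}$, and $e_\ell=0$ when $2^\ell\ge2F(S)$. So $\sum_\ell e_\ell=O(\log p)F(S)$. Since $p/R=R/d=\sqrt{p/d}$, we obtain $F'(S)\le O(\sqrt{p/d}\,\log p)F(S)$. Eq. (1) transfers both inequalities to the norms. ∎

## References

[1] J. Mairal, R. Jenatton, G. Obozinski, F. Bach. Network flow algorithms for structured sparsity. arXiv:1008.5209, 2010.

[2] P. Zhao, G. Rocha, B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.*, 2009.

[3] R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. *JMLR*, 2011.

[4] A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.

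[5] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[6] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[7] Y. Chen, S. Khanna, A. Nagda. Near-linear size hypergraph cut sparsifiers. *FOCS*, 2020.

[8] M. Kapralov, R. Krauthgamer, J. Tardos, Y. Yoshida. Towards tight bounds for spectral sparsification of hypergraphs. arXiv:2011.06530; *STOC*, 2021.

[9] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740; *PODS*, 2016.

[10] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, A. Tomkins. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182, 2026.

[11] Y. Kenneth, R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. arXiv:2307.09110, 2023.

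[12] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[13] F. Bach. Structured sparsity-inducing norms through submodular functions. *NIPS*, 2010.

[14] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, N. Ay. Quantifying unique information. *Entropy*, 2014.

[15] Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory*, 1998.

[16] Y. Bai, X. Wu, A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory*, 2023.

[17] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 1946.

[18] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

[19] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

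[20] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[21] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
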